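# SUMS OF MARGINAL KOLMOGOROV–SMIRNOV STATISTICS IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Qiu, Xu and Zhu (2021) tested the equality of all marginal distributions of two high-dimensional populations by summing Cramér–von Mises statistics, and left the Kolmogorov–Smirnov version open. We develop a limit theory for that version and for a large class of other marginal rank statistics. We assume continuous marginals, comparable sample sizes, a regularity condition on the bivariate copulas, and one fourth-moment condition on the Cramér–von Mises kernel. The last two conditions hold in every dimension for Gaussian copulas with arbitrary correlation matrices. For unequal sample sizes, a linear rank correction is applied. Under these conditions, the null distribution is uniformly approximated by that of a centered sum of suprema of correlated Brownian bridges. It is asymptotically normal if and only if no eigenvalue of the Cramér–von Mises kernel dominates. Whether or not the limit is normal, half-sampling gives a test of asymptotically exact size, even if the two copulas differ. For equal sample sizes, so does the ordinary permutation test. We also derive the power against dense local alternatives.

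*Key words and phrases:* High dimension, invariance principle, Kolmogorov–Smirnov test, marginal homogeneity, maximal correlation, permutation test.

## 1. Introduction

Let $\mathbf x_1,\dots,\mathbf x_m$ and $\mathbf y_1,\dots,\mathbf y_n$ be independent random samples from distributions $F$ and $G$ on $\mathbb R^p$, with continuous marginals $F_k$ and $G_k$. Put $N=m+n$. We consider

$$H_0: F_k=G_k\text{ for every }k\quad\text{versus}\quad H_1:F_k\ne G_k\text{ for some }k.\tag{1.1}$$

The null hypothesis leaves the two copulas free, so the pooled sample need not be exchangeable. A natural test adds up $p$ univariate statistics. The difficulty is to find the distribution of the sum when the coordinates are dependent.

Most of the available theory concerns quadratic statistics. Chen and Qin (2010) proved asymptotic normality for a test of means. Wang and Xu (2022) calibrated that statistic by randomization without restricting the eigenvalues of the covariance matrices. For (1.1), Cousido-Rocha, de Uña-Álvarez and Hart (2019) summed distances between empirical characteristic functions over mixing coordinates. Qiu, Xu and Zhu (2021) proved asymptotic normality for a U-statistic estimate of

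$$Q=\sum_{k=1}^p\int(F_k-G_k)^2\,dH_k,\qquad H_k=(mF_k+nG_k)/N.$$

Gaussian approximations are also known for $\ell_q$ norms of sample means (Giessing and Fan (2020)) and for maxima of degenerate U-statistics (Cai and Hu (2026)).

Qiu, Xu and Zhu chose the Cramér–von Mises distance so that U-statistic theory would apply, and asked for an extension to the Kolmogorov–Smirnov distance. There are two obstacles. First, the Kolmogorov–Smirnov statistic is not asymptotically quadratic: terms of arbitrarily high order contribute to its variance. Second, replacing an empirical process by a Brownian bridge costs at least order $N^{-1/2}$ per coordinate, whereas the sum may fluctuate on the scale $p^{1/2}$. Adding these errors cannot reach $p\ge N$.

We show that one moment of the Cramér–von Mises kernel controls the terms of all orders, for any even functional of the marginal rank process in a broad class. Combined with a condition on the bivariate copulas, this yields the null distribution, a necessary and sufficient condition for normality, and valid critical values. No mixing condition or factor model is assumed. The same theorems cover the Kuiper and $L^q$ distances. For $m=n$, they also show that the permutation test remains asymptotically exact without exchangeability. Romano (1990) established this phenomenon for univariate means.

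The general plan of truncating an orthogonal expansion and replacing observations by Gaussian vectors comes from Rotar' (1979), Breuer and Major (1983), and Mossel, O'Donnell and Oleszkiewicz (2010). Huang, Austern and Orbanz (2024) developed it for approximately polynomial functions of high-dimensional data. Our contribution is to bound the errors of this plan without reference to $p$, and to analyze the resulting nonpolynomial Gaussian statistic through its convexity.

Section 2 describes the test and states the theorems. Section 3 verifies the conditions in several models, and Section 4 discusses limitations. The proofs are in the Supplementary Material below.

## 2. The Test Procedure

### 2.1. The statistic

Index the pooled observations by $i=1,\dots,N$, with the first sample first. Let $R_{ik}$ be the rank of observation $i$ in coordinate $k$, and put $\psi_v(u)=I(v\le u)-u$. For weights $a=(a_1,\dots,a_N)$ summing to zero, define

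$$W_k^a(u)=\sum_{i=1}^N a_i\psi_{R_{ik}/N}(u),\qquad 0\le u\le1 .$$

Write $W_k$ for this process with the weights $a_i^\circ=\{n/(mN)\}^{1/2}$ for $i\le m$ and $a_i^\circ=-\{m/(nN)\}^{1/2}$ for $i>m$. Then

$$\|W_k\|_\infty=(mn/N)^{1/2}\sup_z|\widehat F_k(z)-\widehat G_k(z)|$$

is the $k$th Kolmogorov–Smirnov statistic.

Let $B$ be a Brownian bridge. We call a functional $f$ on $D[0,1]$ *regular* if $f(-w)=f(w)$, if $|f(w)|$ is bounded by a polynomial in $\|w\|_\infty$, and if $f$ is continuous in the uniform norm at almost every path of $B$. A regular $f$ is a *discrepancy* if it is convex, $f(0)=0$, and $f(w)>0$ for every continuous $w\ne0$ with $w(0)=w(1)=0$.

The main example is $f(w)=\|w\|_\infty$. Kuiper's $\sup w-\inf w$ and the integrals $\int|w|^q$, $q\ge1$, are also discrepancies. The indicator $I(\|w\|_\infty>c)$, whose sum counts the significant coordinates, is regular.

Let $I_{sk}$ indicate that the observation of rank $s$ in coordinate $k$ belongs to the first sample. With the subscript $0$ denoting null moments, put

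$$\mu=E_0f(W_1),\qquad \beta_s=\frac{N(N-1)}{mn}\operatorname{cov}_0\{f(W_1),I_{s1}\}.$$

These constants depend only on $m$, $n$ and $f$. The test statistic is

$$T=\sum_{k=1}^p t_k,\qquad t_k=f(W_k)-\mu-\sum_{s=1}^N\beta_s(I_{sk}-m/N).\tag{2.1}$$

Thus $t_k$ is the residual from regressing $f(W_k)$ on the linear rank statistics under $H_0$. If $m=n$, exchanging the two labels shows that every $\beta_s$ vanishes, and $T$ is the centered sum of the marginal statistics.

### 2.2. Notation

Define the uniform scores $U_{ik}=F_k(X_{ik})$ for $i\le m$ and $U_{m+j,k}=G_k(Y_{jk})$. Their rows have the copulas $C_F$ and $C_G$ as laws. Let $\mathbf U,\mathbf U'$ be independent with law

$$\nu=(n/N)C_F+(m/N)C_G .$$

Let $B_1,\dots,B_p$ be jointly Gaussian Brownian bridges with

$$\operatorname{cov}\{B_k(u),B_l(v)\}=c_{kl}(u,v)=\nu(U_k\le u,U_l\le v)-uv .$$

The Gaussian counterpart of $T$ and its variance are

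$$\widetilde T=\sum_{k=1}^p\{f(B_k)-Ef(B)\},\qquad\sigma^2=\operatorname{var}(\widetilde T).$$

With $\phi_b(v)=\sqrt2\cos(\pi bv)$, the Cramér–von Mises kernel is

$$K(\mathbf u,\mathbf v)=\sum_{k=1}^p\kappa(u_k,v_k),\qquad \kappa(u,v)=\int_0^1\psi_u\psi_v=\sum_{b\ge1}\frac{\phi_b(u)\phi_b(v)}{\pi^2b^2}.\tag{2.2}$$

Let $\lambda$ be the largest eigenvalue of $K$ on $L^2(\nu)$, and put

$$\tau^2=EK^2(\mathbf U,\mathbf U')=\sum_{k,l}\iint c_{kl}^2\ \ge\ p/90 .$$

The maximal correlation of two variables is the supremum of the correlations between square-integrable functions of them. Let $r_{kl}$ be the larger of the maximal correlations of coordinates $k$ and $l$ under $F$ and under $G$. All quantities in this subsection depend on $F$ and $G$ only through their copulas. We write $\Phi$ for the standard normal distribution function.

### 2.3. The asymptotic behavior of $T$

Limits are taken as $N\to\infty$. The functional $f$ is fixed, while $p$, $F$ and $G$ may depend on $N$. We assume the following.

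**(C1)** $m/N$ is bounded away from $0$ and $1$.

**(C2)** $\sum_{k,l}r_{kl}^2\le L^2\tau^2$ for a constant $L$.

**(C3)** $EK^4(\mathbf U,\mathbf U')=o(N^2\tau^4)$.

Condition (C2) involves only bivariate margins. It compares two measures of total pairwise dependence, and does not require either to be small.

Condition (C3) follows from the fourth-moment part of condition (C4) of Qiu, Xu and Zhu (2021). Since $|K|\le p/3$, we have $EK^4\le10p\tau^4$. Hence (C3) holds under any dependence when $p=o(N^2)$. Section 3 gives models in which both conditions hold for every $p$.

**Theorem 1.** *Assume $H_0$ and (C1)–(C3), and let $f$ be regular. Then the bounded Lipschitz distance between the laws of $T/\tau$ and $\widetilde T/\tau$ tends to zero, and $\operatorname{var}(T)=\sigma^2+o(\tau^2)$. If $f$ is a discrepancy, then $\sigma\asymp\tau$ and*

$$\sup_x|\operatorname{pr}(T\le x)-\operatorname{pr}(\widetilde T\le x)|\to0 .$$

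**Theorem 2.** *Assume $H_0$ and (C1)–(C3), and let $f$ be a discrepancy. Then $T/\sigma$ is asymptotically standard normal if and only if $\lambda/\tau\to0$.*

The criterion is the same for every discrepancy. When $F=G$, it is equivalent to condition (C3) of Qiu, Xu and Zhu (2021), which they used as a sufficient condition for their quadratic statistic.

### 2.4. The critical value and the power

Because normality can fail, we calibrate by resampling the weights. Let $E^*$ and $\operatorname{pr}^*$ refer to the resampling distribution given the data.

*Half-sampling.* Put $m'=2\lfloor m/2\rfloor$ and $n'=2\lfloor n/2\rfloor$. Split the first $m'$ observations of the first sample at random into halves, and give the halves the weights $\pm\{n/(m'N)\}^{1/2}$. Independently, do the same for the first $n'$ observations of the second sample, with weights $\pm\{m/(n'N)\}^{1/2}$. Any remaining observation has weight zero. For these weights $a^*$, define

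$$T^*=\sum_{k=1}^p\{f(W_k^{a^*})-E^*f(W_k^{a^*})\}.\tag{2.3}$$

*Permutation, for $m=n$.* Let $a^*$ be a uniformly random permutation of $a^\circ$, and define $T^*=\sum_k\{f(W_k^{a^*})-\mu\}$.

In either case, reject $H_0$ when $T$ exceeds the $(1-\alpha)$ quantile of $T^*$ under $\operatorname{pr}^*$.

**Theorem 3.** *Assume $H_0$ and (C1)–(C3), and use half-sampling, or permutation if $m=n$. For regular $f$, the bounded Lipschitz distance between the conditional law of $T^*/\tau$ and the law of $T/\tau$ tends to zero in probability. If $f$ is a discrepancy, then*

$$\sup_x|\operatorname{pr}^*(T^*\le x)-\operatorname{pr}(T\le x)|\to0\quad\text{in probability},$$

*and the rejection probability tends to $\alpha$, for every $\alpha\in(0,1)$.*

To study power, consider the dense local alternatives

$$\frac{dG_k}{dF_k}=1+\theta_k\Big(\frac N{mn}\Big)^{1/2}h_k(F_k),\qquad\max_k|\theta_k|\to0 .\tag{2.4}$$

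Here the $h_k$ belong to a fixed, uniformly bounded, $L^2$-compact set of functions on $[0,1]$ with $\int h=0$ and $\int h^2=1$. Put

$$\Theta=\sum_k\theta_k^2,\qquad q(h)=\tfrac12E\Big[f(B)\Big\{\Big(\int h\,dB\Big)^2-\int h^2\Big\}\Big].$$

**Theorem 4.** *Assume (2.4) and (C1)–(C3), let $f$ be a discrepancy, and use half-sampling. Then the $q(h_k)$ are bounded below by a positive constant, and the following hold.*

*(a) If $\Theta/\tau\to\infty$, the power tends to one.*

*(b) If $\Theta=O(\tau)$ and the matrix $(r_{kl})$ has operator norm $o(\tau)$, the power equals*

$$\Phi\Big\{\Phi^{-1}(\alpha)+\sigma^{-1}\sum_k\theta_k^2q(h_k)\Big\}+o(1).$$

Under (2.4), $NQ\asymp\Theta$, so the test is consistent when $NQ/\tau\to\infty$. For independent coordinates, $\tau\asymp p^{1/2}$, and the usual second-moment argument shows that this order is optimal. Indeed, if $\theta_k=\pm\theta$ with independent random signs, the mixture likelihood ratio has null second moment at most $\cosh^p(\theta^2N/m)\le\exp(C\Theta^2/p)$. This tends to one when $\Theta=o(p^{1/2})$.

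## 3. Examples

**Proposition 1.** *Assume (C1). Conditions (C2) and (C3) hold if each of $C_F$ and $C_G$ is of one of the following types, not necessarily the same one.*

*(i) A Gaussian copula with any correlation matrix.*

*(ii) A $t$ copula with fixed degrees of freedom and any correlation matrix.*

*(iii) A copula for which $\sum_{j\ge0}(j+1)\rho(j)$ is bounded, where $\rho(j)$ is the largest maximal correlation, over $k$, between $(U_l)_{l\le k}$ and $(U_l)_{l\ge k+j}$.*

*(iv) Any copula whose squared pairwise maximal correlations sum to $O(p)$, provided that $p=o(N^2)$.*

There is no restriction on $p$ in (i)–(iii). Case (i) allows any number of factors of any strength, and so contains both regimes of Theorem 2. Case (iv) includes pairwise independent coordinates with arbitrary higher-order dependence.

## 4. Conclusion

Under (C1)–(C3), the sum of marginal Kolmogorov–Smirnov statistics has a tractable null distribution and gives an asymptotically exact test of (1.1). The test has no tuning parameter and requires no moments of the data.

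Condition (C2) is an additional assumption compared with the quadratic theory, and we have not removed it. It can fail, for example, when a vanishing fraction of the observations are outliers in all coordinates at once. Our results are also purely asymptotic: we give neither convergence rates nor simulations.

## Supplementary Material

Constants $c,C>0$ do not depend on $N$ or $p$. They may depend on the truncation level $d$ introduced below, whereas $L$ does not. We write $\|\cdot\|_2$ for the $L^2$ norm. A function $g$ of the column $(U_{1k},\dots,U_{Nk})$ is *degenerate* if $E(g\mid U_{ik})=0$ for all $i$.

### S1. Preliminaries

We use the following known results. In (F2) and (F3), $\gamma$ is a centered Gaussian measure on a separable Banach space.

**(F1)** A vector of multiple Wiener integrals of fixed orders, with convergent covariance matrix, is asymptotically normal if all nontrivial contractions of each kernel with itself tend to zero (Nourdin and Peccati (2012, Theorems 5.2.7 and 6.2.3)).

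**(F2)** If $A,A'$ are closed and convex, $\gamma(A)\ge\Phi(y)$ and $\gamma(A')\ge\Phi(y')$, then $\gamma\{sA+(1-s)A'\}\ge\Phi\{sy+(1-s)y'\}$ for $0<s<1$ (Ehrhard (1983)).

**(F3)** If $A,A'$ are closed, convex and symmetric, then $\gamma(A\cap A')\ge\gamma(A)\gamma(A')$ (Royen (2014)). The finite-dimensional theorem extends because such sets are countable intersections of slabs.

**(F4)** If two conditionally independent copies of a resampled statistic converge jointly to two independent copies of $X$, then its conditional law converges weakly, in probability, to the law of $X$ (Hoeffding (1952)).

The next lemma is also standard; see Mossel (2010) and Arcones (1994).

**Lemma 1.** *(a) Let $g_k$ be a centered function of column $k$. Then $|Eg_kg_l|\le r_{kl}\|g_k\|_2\|g_l\|_2$. If the functions are degenerate, then*

$$|Eg_kg_l|\le r_{kl}^2\|g_k\|_2\|g_l\|_2,\qquad\Big\|\sum_kg_k\Big\|_2\le L\tau\max_k\|g_k\|_2 .\tag{S.1}$$

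*(b) Let $\mathcal G_1,\dots,\mathcal G_p$ be jointly Gaussian centered families, such that linear functionals of $\mathcal G_k$ and $\mathcal G_l$ have correlation at most $r_{kl}$. Then (S.1) holds for centered even functions $g_k$ of $\mathcal G_k$.*

*Proof.* In (a), use the Hoeffding decompositions. Components indexed by different sets of rows are uncorrelated. For a common set of $j$ rows, the covariance is given by a tensor product of $j$ operators of norm at most $r_{kl}$. Sum over the sets using the Cauchy–Schwarz inequality. Degenerate functions have only components with $j\ge2$, and (C2) gives the second bound in (S.1). In (b), use Wiener chaos expansions in the same way; a centered even function has no chaos of order below two. ∎

Part (b) applies to $B_1,\dots,B_p$, because $\nu$ mixes two laws with the same marginals.

### S2. Approximation in one coordinate

We drop the index $k$ and assume $H_0$, so that the ranks are those of independent uniform variables $U_i$. Let $\mathcal A$ be the set of weights satisfying

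$$\sum_ia_i=0,\qquad\sum_{i\le m}a_i^2=\frac nN,\qquad\sum_{i>m}a_i^2=\frac mN,\qquad\max_i|a_i|\le CN^{-1/2}.$$

It contains $a^\circ$ and all the resampled weights of Section 2.4.

For any sequence $a\in\mathcal A$, the weighted empirical process $V^a=\sum_ia_i\psi_{U_i}$ converges weakly to $B$ (Shorack and Wellner (1986, Chapter 3)). Since $W^a(u)=V^a(U_{(\lfloor Nu\rfloor)})$, with $U_{(0)}=0$, we have $\|W^a-V^a\|_\infty\to0$ in probability. All moments of $\|W^a\|_\infty=\|V^a\|_\infty$ are bounded, by symmetrization and the inequalities of Lévy and Khintchine.

Define $\zeta_b(w)=\sqrt2\pi b\int_0^1w(u)\sin(\pi bu)\,du$. Then $\zeta_b(\psi_v)=\phi_b(v)$, and the $\zeta_b(B)=\int\phi_b\,dB$ are independent standard normal variables that generate $B$. Write $\zeta=(\zeta_1,\dots,\zeta_d)$.

Fix $\delta>0$. Let $P\{\zeta(B)\}$ be the projection of $f(B)-Ef(B)$ onto the polynomials of degree at most $d$ in $\zeta(B)$. Choose $d$ so large that

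$$\|f(B)-Ef(B)-P\{\zeta(B)\}\|_2\le\delta .\tag{S.2}$$

Because $f$ is even, $P$ is a linear combination of Hermite polynomials $\mathsf H_{\mathbf b}$ with $\mathbf b=(b_1,\dots,b_j)$ and $j\ge2$ even. Here $\mathsf H_{\mathbf b}(s)$ has leading term $s_{b_1}\cdots s_{b_j}$. For $x=(x_{ib})$, define $P^a(x)$ by replacing each $\mathsf H_{\mathbf b}$ with

$$\mathsf H^a_{\mathbf b}(x)=\sum_{i_1,\dots,i_j\ \mathrm{distinct}}\ \prod_{s=1}^ja_{i_s}x_{i_sb_s}.$$

**Lemma 2.** *Let the $x_i\in\mathbb R^d$ be independent and centered, with identity covariance and uniformly bounded moments of each order. Then $\|P(\sum_ia_ix_i)-P^a(x)\|_2\to0$. In particular, for $x_{ib}=\phi_b(U_i)$,*

$$\|f(W^a)-Ef(B)-P^a(x)\|_2\le\delta+o(1).\tag{S.3}$$

*Both statements are uniform over $a\in\mathcal A$.*

*Proof.* We follow the classical argument for symmetric statistics (Rubin and Vitale (1980)). Put $S=\sum_ia_ix_i$. The difference $S_c\mathsf H^a_{\mathbf b}-\mathsf H^a_{(\mathbf b,c)}$ consists of the terms in which the new row index equals some $i_s$. In these terms, replace $x_{i_sb_s}x_{i_sc}$ by its mean $I(b_s=c)$, and then replace the sum of $a_{i_s}^2$ over the available indices by one. The total error is $O(N^{-1/2})$ in $L^2$. Hence

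$$\mathsf H^a_{(\mathbf b,c)}=S_c\mathsf H^a_{\mathbf b}-\sum_sI(b_s=c)\,\mathsf H^a_{\mathbf b\setminus b_s}+O_{L^2}(N^{-1/2}).$$

This is the recursion for the Hermite polynomials. All moments of these variables are bounded, so induction proves the first claim. Weak convergence and uniform integrability give $\|f(W^a)-Ef(B)-P\{\zeta(V^a)\}\|_2\le\delta+o(1)$, which proves (S.3). The sequence $a$ was arbitrary, so both claims are uniform. ∎

**Lemma 3.** *(a) Under $H_0$, the summands of $T$, and those of either version of $T^*$ for fixed $a^*$, are degenerate. Each differs from the corresponding $f(W^a)-Ef(B)$ by $o(1)$ in $L^2$, uniformly in the weights. Moreover, $\sum_s\beta_s^2\to0$.*

*(b) The summands in (2.3) are degenerate under every alternative as well.*

*Proof.* The residual $t$ is centered and orthogonal to every $I_s$, so $E(t\mid R_i)=0$. Ranks are independent of order statistics and $U_i=U_{(R_i)}$, so $t$ is degenerate. Also $\mu\to Ef(B)$.

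We next show that the projection of $f(W)$ onto the span of the $I_s-m/N$ tends to zero. Up to a constant, $f(W)$ is within $\delta+o(1)$ of $Y=P\{\zeta(W)\}$ in $L^2$. It therefore suffices to prove $\operatorname{cov}(Y,I_s)=o(N^{-1/2})$ uniformly in $s$. We have

$$\operatorname{cov}(Y,I_s)=N^{-1}\sum_{s'}E\{Y(I_s-I_{s'})\}.$$

Pair each labeling that has $(I_s,I_{s'})=(1,0)$ with the one obtained by exchanging these two labels. The exchange shifts $\zeta(W)$ by a deterministic vector of size $O(N^{-1/2})$. The law conditioned on $(I_s,I_{s'})=(1,0)$ can be obtained from the unconditioned law by at most two transpositions, which also move $\zeta(W)$ by $O(N^{-1/2})$. Taylor's formula now gives

$$|E\{Y(I_s-I_{s'})\}|\le CN^{-1/2}\,|E\nabla P\{\zeta(W)\}|+CN^{-1}.$$

Since $\nabla P$ is odd, its expectation tends to zero. This proves the claims for $T$. The permutation summands are relabelings of $t$.

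For half-sampling, fix $i$ and two possible weight vectors. After changing the sign of one of them if necessary, they differ by a within-sample permutation that fixes $i$. Evenness and exchangeability within each sample show that $E\{f(W^{a^*})\mid U_i\}$ is the same for every value of $a^*$. This proves degeneracy, with or without $H_0$.

Finally, two independent draws $a,a'$ from either resampling scheme satisfy

$$\sum_{i\le m}a_ia_i'\to0,\qquad\sum_{i>m}a_ia_i'\to0\tag{S.4}$$

in probability, since both sums have mean zero and variance $O(N^{-1})$. Under $H_0$, the pair $(W^a,W^{a'})$ therefore converges to two independent bridges. By uniform integrability, $E^*f(W^{a^*})\to Ef(B)$ in $L^2$. ∎

### S3. The invariance principle

Let $\xi_i=(\phi_b(U_{ik}))_{k\le p,\,b\le d}$. Let the $\Gamma_i$ be independent centered Gaussian arrays, independent of the data, with the same covariances as the $\xi_i$. Put

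$$\omega=(EK^4)^{1/2}/(N\tau^2).$$

Then $N^{-1}\le\omega\to0$.

**Lemma 4.** *Let $x$ be any $\xi_i$ or $\Gamma_i$. For $j\in\{2,3,4\}$ and $b_1,\dots,b_j\le d$, put $M_j(k_1,\dots,k_j)=E\prod_{s\le j}x_{k_sb_s}$. Then $|M_j|\le C$ and, summing over all indices,*

$$\sum M_2^2\le C\tau^2,\qquad\sum M_3^2\le C\omega N\tau^3,\qquad\sum M_4^2\le C\omega^2N^2\tau^4 .\tag{S.5}$$

*The sum of $M_j^2$ over any one index, with the others fixed, is at most $C\tau$.*

*Proof.* Boundedness is clear. By (2.2),

$$\iint K^j\,dC_F\,dC_F=\sum_{b_1,\dots,b_j}\ \prod_s(\pi b_s)^{-2}\sum_{k_1,\dots,k_j}\Big\{\int\prod_s\phi_{b_s}(u_{k_s})\,dC_F\Big\}^2,\tag{S.6}$$

and the same identity holds for $C_G$. Every term on the right is nonnegative. By (C1), the left side is at most $CE|K|^j$, and $E|K|^3\le\tau(EK^4)^{1/2}$. This proves (S.5) for $\xi_i$. For $\Gamma_i$, the array $M_2$ is unchanged, $M_3=0$, and $M_4$ is a sum of three products of arrays $M_2$.

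For the last claim, let $Y$ be the product of the fixed factors. Then $\sum_l(EYx_{lb})^2$ is at most $EY^2$ times the operator norm of the matrix $(Ex_{lb}x_{l'b})$. That norm is at most $C\tau$ by (S.5). ∎

**Lemma 5.** *Fix $s,s'\in\mathbb R$, let $a,a'\in\mathcal A$, and put*

$$J(x)=\tau^{-1}\sum_k\{sP^a(x_{\cdot k})+s'P^{a'}(x_{\cdot k})\}.$$

*Then $|Ee^{\mathrm iJ(\xi)}-Ee^{\mathrm iJ(\Gamma)}|\le C\omega^{1/2}$, and $EJ^2(\xi)=EJ^2(\Gamma)$.*

*Proof.* The function $J$ is affine in each row, so its second moment depends only on the row covariances.

Replace the rows $\xi_i$ by $\Gamma_i$ one at a time, and let $D_i$ be the part of $J$ that is linear in row $i$. Given the other rows, the first two moments of $D_i$ are unchanged by the replacement. By Taylor's formula and the Cauchy–Schwarz inequality, it suffices to prove

$$ED_i^2\le C/N,\qquad ED_i^4\le C\omega/N\tag{S.7}$$

for every mixture of original and Gaussian rows. By Minkowski's inequality, we need only treat

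$$D=\tau^{-1}\sum_ka_ix_{ikb_1}\sum_{i_2,\dots,i_j}\ \prod_{t=2}^ja_{i_t}x_{i_tkb_t},\qquad j\ge2,$$

where $i,i_2,\dots,i_j$ are distinct.

In $ED^2$, the rows must occur in pairs. Each configuration gives a product of $j\ge2$ arrays $M_2(k_1,k_2)$, whose absolute sum is at most $C\tau^2$. The total weight of the configurations is $O(N^{-1})$. This proves the first bound in (S.7).

Expand $ED^4$, using coordinates $k_1,\dots,k_4$ for the four copies of $D$. Row $i$ contributes an array $M_4$ with weight $O(N^{-2})$. Any other row that occurs does so in a set $A\subset\{1,2,3,4\}$ of copies, and $|A|\ge2$ in every nonzero term. It has weight $O(N^{-|A|/2})$ and at most $N$ possible values. We therefore associate with it the array

$$w_A=N^{1-|A|/2}M_{|A|}\{(k_t)_{t\in A}\}.$$

There are boundedly many patterns of sets $A$, so

$$ED^4\le C\tau^{-4}N^{-2}\max\sum_{k_1,\dots,k_4}|M_4|\prod_A|w_A|,\tag{S.8}$$

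with the maximum taken over configurations. By Lemma 4, $|w_A|\le C$, the full sum of $w_A^2$ is at most $C\tau^{|A|}$, and its sum over one index is at most $C\tau$.

Since $j\ge2$, the sets $A$ cover $\{1,2,3,4\}$. They therefore include one of the following:

- the full set;
- a triple and a set containing the remaining point;
- two disjoint pairs;
- three distinct pairs with a common point.

Bound all other factors by constants. In the second case, sum first over the remaining point. In the fourth, sum first over two of the outer points. Each case gives $\sum\prod_Aw_A^2\le C\tau^4$. The Cauchy–Schwarz inequality in (S.8) yields

$$ED^4\le C\tau^{-4}N^{-2}\cdot\omega N\tau^2\cdot\tau^2=C\omega/N.\qquad∎$$

**Lemma 6.** *Assume $H_0$ and (C1)–(C3). Let $a\in\mathcal A$, and let $T(a)=\sum_kg_k$, where $g_k$ is a degenerate function of column $k$ and $\max_k\|g_k-f(W_k^a)+Ef(B)\|_2\to0$. Then $\|T(a)\|_2=\sigma+o(\tau)$.*

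*If $\widetilde T/\tau$ converges in law to $X$ along a subsequence, then so does $T(a)/\tau$. If $T(a')$ is a second such statistic and (S.4) holds, then $(T(a),T(a'))/\tau$ converges along that subsequence to two independent copies of $X$.*

*Proof.* Put $S_k^a=\sum_ia_i\Gamma_{ik}$, and consider the five variables

$$T(a),\quad\sum_kP^a(\xi_{\cdot k}),\quad\sum_kP^a(\Gamma_{\cdot k}),\quad\sum_kP(S_k^a),\quad\widetilde T .$$

The first two differ by at most $\{L\delta+o(1)\}\tau$ in $L^2$, by (S.3) and Lemma 1(a). Lemma 5 compares the second and third, jointly for $a$ and $a'$. The third and fourth differ by $o(\tau)$ in $L^2$, by Lemmas 2 and 1(b). Finally, $(S_k^a)_k$ has the law of $(\zeta(B_k))_k$, and (S.2) with Lemma 1(b) gives

$$\Big\|\widetilde T-\sum_kP\{\zeta(B_k)\}\Big\|_2\le L\delta\tau .\tag{S.9}$$

For independence, orthogonalize $a'$ against $a$ within each sample, and restore the two within-sample norms. By (S.4), the resulting $a''$ satisfies $|a''-a'|\to0$. The array $S^{a''}$ is an independent copy of $S^a$, and Lemma 1(b) gives $\|\sum_k\{P(S_k^{a'})-P(S_k^{a''})\}\|_2=o(\tau)$.

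All five variables have $L^2$ norm $O(\tau)$. Letting $N\to\infty$ and then $\delta\to0$ proves the lemma. ∎

### S4. The Gaussian statistic

In this section $f$ is a discrepancy and (C2) holds. Let $Z(\cdot)$ be an isonormal process on the space $\mathcal H$ of centered functions in $L^2(\nu)$. Let $\iota_k$ be the isometry that sends a centered $h\in L^2[0,1]$ to $h(u_k)\in\mathcal H$. We may take $\int h\,dB_k=Z(\iota_kh)$. Put $e_{kb}=\iota_k\phi_b$. As an operator on $\mathcal H$, $K=\sum_k\iota_k\kappa\iota_k^*$.

**Lemma 7.** *We have $q(h)>0$ for all centered $h\ne0$, and $\sigma\asymp\tau$. Along any subsequence on which $\lambda/\tau$ is bounded away from zero, there are unit vectors $e\in\mathcal H$ with*

$$E[\widetilde T\{Z(e)^2-1\}]\ge c\tau.\tag{S.10}$$

*Proof.* Let $\|h\|_2=1$ and $v(u)=\int_0^uh$. The function $g(z)=E\{f(B)\mid\int h\,dB=z\}$ is even and convex. By Jensen's inequality, $g(z)\ge f(zv)\to\infty$ as $|z|\to\infty$. Thus $g$ is a nonconstant nondecreasing function of $|z|$, and $q(h)>0$.

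The second chaos of $f(B)$ has a Hilbert–Schmidt kernel $\Xi$ with $\langle h,\Xi h\rangle=q(h)$. That of $\widetilde T$ has kernel $\Lambda=\sum_k\iota_k\Xi\iota_k^*$. Hence $\sigma^2\ge2\|\Lambda\|_{\rm HS}^2$, and the left side of (S.10) equals $2\langle e,\Lambda e\rangle$.

Let $E_t$ be the positive part of the operator $\kappa-t\Xi$. We claim that $\|E_t\|_{\rm op}\to0$ as $t\to\infty$. Otherwise, there are unit vectors $h_t$ with $\langle h_t,\kappa h_t\rangle\ge c+tq(h_t)$ along a sequence $t\to\infty$. Both operators are compact, so a weak limit $h$ would satisfy $h\ne0$ and $q(h)=0$, which is impossible. The ordered eigenvalues of $E_t$ are bounded by those of $\kappa$, so dominated convergence gives $\|E_t\|_{\rm HS}\to0$.

Since $\|\iota_k^*\iota_l\|_{\rm op}\le r_{kl}$, we have $\|\sum_k\iota_kE_t\iota_k^*\|_{\rm HS}\le L\tau\|E_t\|_{\rm HS}$. Also $0\preceq K\preceq t\Lambda+\sum_k\iota_kE_t\iota_k^*$. Consequently, for each $\epsilon>0$ there is a fixed $t$ such that

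$$\tau\le t\|\Lambda\|_{\rm HS}+\epsilon\tau,\qquad\lambda\le t\|\Lambda\|_{\rm op}+\epsilon\tau .$$

These inequalities give $\sigma\ge c\tau$ and (S.10). Lemma 1(b) gives $\sigma\le C\tau$. ∎

Write $\mathbf B=(B_1,\dots,B_p)$ and $\widetilde T/\tau=X_N(\mathbf B)$, where $X_N$ is even, convex and continuous. For a unit vector $e$, put $Z=Z(e)$ and decompose $\mathbf B=Z\mathbf v+\mathbf B'$, with $\mathbf v$ deterministic and $\mathbf B'$ independent of $Z$.

**Lemma 8.** *$\widetilde T/\sigma$ is asymptotically standard normal if and only if $\lambda/\tau\to0$.*

*Proof.* Suppose $\lambda/\tau\to0$. The $j$th chaos kernel of $\tau^{-1}\sum_kP\{\zeta(B_k)\}$ is a fixed linear combination of tensors

$$\tau^{-1}\sum_ke_{kb_1}\otimes\dots\otimes e_{kb_j}.$$

For $b\le d$, the Gram matrix of $(e_{kb})_k$ has operator norm at most $(\pi d)^2\lambda$. A Hadamard product with a correlation matrix does not increase this norm. Hence each tensor, viewed as an operator from $\mathcal H^{\otimes s}$ to $\mathcal H^{\otimes(j-s)}$ with $0<s<j$, has norm at most $C\lambda/\tau$. The kernels have bounded Hilbert–Schmidt norms, so their contractions tend to zero. Normality follows from (F1), applied along subsequences, together with (S.9) and $\sigma\asymp\tau$.

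Conversely, suppose normality holds and $\lambda/\tau$ does not tend to zero. Pass to a subsequence on which (S.10) holds and $\sigma/\tau\to s>0$. Let $\chi_N(z,y)$ be the $\Phi(y)$ quantile of $X_N(z\mathbf v+\mathbf B')$. By (F2), $\chi_N$ is convex on $\mathbb R^2$, and by symmetry it is even in $z$. If $Z'$ is an independent standard normal variable, then $(Z,\chi_N(Z,Z'))$ has the law of $(Z,\widetilde T/\tau)$.

Convex functions bounded in Gaussian $L^2$ have a locally uniformly convergent subsequence. The limit $\chi$ is convex and even in $z$, and

$$\chi(Z,Z')\sim N(0,s^2),\qquad E\{\chi(Z,Z')(Z^2-1)\}>0 .$$

Since $\chi$ lies above each of its tangent planes, comparing upper tails gives $|\nabla\chi|\le s$ almost everywhere. Equality therefore holds in the Gaussian Poincaré inequality $\operatorname{var}\chi\le E|\nabla\chi|^2$, which forces $\chi$ to be affine. An affine function that is even in $z$ does not depend on $z$. This contradicts the last display. ∎

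**Lemma 9.** *Every subsequential limit law of $\widetilde T/\tau$ is continuous.*

*Proof.* By Lemmas 7 and 8, we may assume (S.10). By (F2), the $\Phi(y)$ quantile of $\widetilde T/\tau$ is convex and nondecreasing in $y$. The limit is therefore a convex nondecreasing function of a normal variable. It can have an atom only at the left endpoint $x_0$ of its support.

Suppose this atom has mass $3\eta>0$. Choose $x_N\downarrow x_0$ with $\operatorname{pr}\{X_N(\mathbf B)\le x_N\}\ge2\eta$ for large $N$. Define

$$A=\{X_N(\mathbf B+\eta\mathbf v)\le x_N,\ X_N(\mathbf B-\eta\mathbf v)\le x_N\}.$$

This is a closed, convex and symmetric event. Given $\mathbf B'$, it is obtained by shortening an interval of values of $Z$ by $\eta$ at each end. Thus $\operatorname{pr}(A)\ge\eta$.

Consider the second difference

$$\Delta=\tau^{-1}\sum_k\Delta_k,\qquad\Delta_k=f(B_k+\eta v_k)+f(B_k-\eta v_k)-2f(B_k)\ge0 .$$

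On $A$, we have $\Delta\le2\{x_N-X_N(\mathbf B)\}$. Since $x_0$ is the left endpoint of the limit and $X_N(\mathbf B)$ is bounded in $L^2$,

$$E(\Delta I_A)\to0.\tag{S.11}$$

We contradict (S.11) in three steps.

*Step 1: few coordinates load heavily on $Z$.* Put $u_k=\zeta(v_k)=(\langle e,e_{kb}\rangle)_{b\le d}$. Then $|u_k|\le1$ and $\sum_k|u_k|^2\le(\pi d)^2\lambda\le C\tau$. Each $v_k$ belongs to the set

$$\Big\{v:v(0)=v(1)=0,\ \int(v')^2\le1\Big\},$$

which is compact in the uniform norm. Fix $\epsilon>0$. On the part of this set where $|\zeta(v)|\ge\epsilon$, the value $f(\eta v)$ is bounded away from zero. A convex function that is bounded on bounded sets is Lipschitz on them. Hence there are $c,c'>0$ such that $|u_k|\ge\epsilon$ and $\|B_k\|_\infty\le c'$ imply $\Delta_k\ge c$. For such $k$, (F3) gives

$$E(\Delta_kI_A)\ge c\,\eta\operatorname{pr}(\|B\|_\infty\le c')>0 .$$

By (S.11), only $o(\tau)$ coordinates have $|u_k|\ge\epsilon$.

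*Step 2: $\Delta$ concentrates.* Define $\Delta^P$ like $\Delta$, with $P\circ\zeta$ in place of $f$. Its $k$th summand is an even polynomial in $\zeta(B_k)$ of norm at most $C|u_k|^2$. Lemma 1(b) and Step 1 give

$$\operatorname{var}(\Delta^P)\le C\tau^{-2}\sum_{k,l}r_{kl}^2|u_k|^2|u_l|^2\le C\epsilon^4+o(1).$$

Since $\epsilon$ is arbitrary, $\operatorname{var}(\Delta^P)\to0$. The law of $\mathbf B\pm\eta\mathbf v$ has density $\exp(\pm\eta Z-\eta^2/2)$ relative to that of $\mathbf B$. By (S.9) and the Cauchy–Schwarz inequality, $E|\Delta-\Delta^P|\le4e^{\eta^2/2}L\delta$. Letting $\delta\to0$ shows that $E|\Delta-E\Delta|\to0$.

*Step 3: $E\Delta$ is bounded below.* The function $g(z)=E\{X_N(\mathbf B)\mid Z=z\}$ is convex. With $\varphi$ the standard normal density,

$$E\Delta=\iint(\eta-|s|)_+\,\varphi(z-s)\,ds\,g''(dz)\ge\eta^2e^{-\eta^2/2}\int\varphi(z)\,g''(dz).$$

The last integral equals $E\{g(Z)(Z^2-1)\}$, which is at least $c$ by (S.10).

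Steps 2 and 3 give $\liminf E(\Delta I_A)>0$, contradicting (S.11). ∎

### S5. Proofs of Theorems 1–3

By Lemma 1(b), $\widetilde T/\tau$ is tight. It suffices to work along subsequences on which it converges in law to some $X$.

Lemmas 3 and 6 show that $T/\tau$ converges to $X$ and give the variance statement. For a discrepancy, Lemma 7 gives $\sigma\asymp\tau$. By Lemma 9, $X$ has a continuous distribution function, so the convergence of distribution functions is uniform. This proves Theorem 1. Theorem 2 follows from Theorem 1 and Lemma 8.

Two independent draws of the resampled weights satisfy (S.4) in probability. Lemmas 3 and 6 apply to every deterministic sequence of such pairs satisfying (S.4). The two copies of $T^*/\tau$ therefore converge jointly to independent copies of $X$. By (F4), the conditional law of $T^*/\tau$ converges in probability to that of $X$.

For a discrepancy, the limiting distribution function is continuous, so this convergence is uniform. It follows that $\operatorname{pr}^*(T^*<T)$ is asymptotically uniform on $[0,1]$, and the rejection probability tends to $\alpha$. This proves Theorem 3. ∎

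### S6. Proof of Theorem 4

The lower bound on $q(h_k)$ follows from Lemma 7 and compactness.

*The mean.* Fix a coordinate, drop $k$, and let $V_i$ be observation $i$ transformed by $F_k$. Relative to independent uniform variables, the likelihood ratio is

$$\mathcal L=\sum_{A\subset\{m+1,\dots,N\}}\mathcal L_A,\qquad\mathcal L_A=\prod_{i\in A}\theta\{N/(mn)\}^{1/2}h(V_i).$$

The terms are orthogonal under $H_0$, and $\sum_{|A|=j}\|\mathcal L_A\|_2^2\le(C\theta^2)^j/j!$.

In $Et=E_0(t\mathcal L)$, the terms with $|A|\le1$ vanish by degeneracy, and those with $|A|\ge3$ contribute $O(|\theta|^3)$. In the terms with $|A|=2$, replace $t$ by $P^{a^\circ}$, using (S.3). Direct calculation gives $\theta^2(1-1/n)\langle h,\Xi_dh\rangle$, where $\Xi_d$ is the compression of $\Xi$ to the span of $\phi_1,\dots,\phi_d$. Letting $\delta\to0$ yields, uniformly in $k$,

$$Et_k=\theta_k^2\{q(h_k)+o(1)\}.\tag{S.12}$$

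*The variance.* Let $t=\sum_At_A$ be the null Hoeffding decomposition. Under the alternative,

$$E(t\mid V_i)=\text{constant}+\sum_{A\ne\emptyset,\ i\notin A}E_0(t_{A\cup\{i\}}\mathcal L_A\mid V_i).$$

For $|A|=j$, the squared norms of these sums, added over $i$, are at most $(j+1)\|t\|_2^2(C\theta^2)^j/j!$. Each $V_i$ has a bounded density. Hence the first-order Hoeffding component of $t_k$ under the alternative has norm $O(|\theta_k|)$.

The fourth moment of a sum sampled without replacement is at most that under sampling with replacement (Hoeffding (1963, Theorem 4)). The null fourth moment of the linear correction in (2.1) is therefore $O\{(\sum_s\beta_s^2)^2\}=o(1)$. Because $\|\mathcal L\|_2\le C$, the correction is $o(1)$ in $L^2$ under the alternative, and the moments of $f(W_k)$ and $f(W_k^{a^*})$ remain bounded. Lemmas 1 and 3(b) give

$$\operatorname{var}(T)\le C\|(r_{kl})\|_{\rm op}\Theta+C\tau^2\le C(\tau\Theta+\tau^2),\qquad E(T^*)^2\le C\tau^2 .$$

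The critical value is thus $O_p(\tau)$. Together with (S.12), this proves (a).

*The limit in (b).* Let $T^0$, $T^{*0}$ and $W_k^{a,0}$ be computed from the scores $U_{ik}$. These scores satisfy $H_0$ and have the same copulas as the data. Put $\bar G(u)=u+\theta\{N/(mn)\}^{1/2}\int_0^uh$. For $a=a^\circ$ or $a=a^*$,

$$\sum_ia_iI(V_i\le u)=\sum_{i\le m}a_i\psi_{U_i}(u)+\sum_{i>m}a_i\psi_{U_i}\{\bar G(u)\}+O(|\theta|).$$

Asymptotic equicontinuity and the moment bounds imply $\|f(W_k^a)-f(W_k^{a,0})\|_2\to0$, uniformly in $k$ and $a$.

Apply Lemma 1 to the components of order at least two. The first-order components of $T$ have total variance at most $C\|(r_{kl})\|_{\rm op}\Theta=o(\tau^2)$. We obtain

$$T=T^0+ET+o_p(\tau),\qquad T^*=T^{*0}+o_p(\tau).$$

Finally, $\lambda\le\pi^{-2}\|\sum_k\iota_k\iota_k^*\|_{\rm op}\le\pi^{-2}\|(r_{kl})\|_{\rm op}=o(\tau)$. Theorems 2 and 3, applied to the scores, and (S.12) prove (b). ∎

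### S7. Proof of Proposition 1

Define $\tau_F$ and $\tau_G$ like $\tau$, with $C_F$ and $C_G$ in place of $\nu$. Both are $O(\tau)$ by (C1). The pointwise power $K^4$ is a positive semidefinite kernel, so its double integral is convex in the underlying measure. It therefore suffices to check (C2) and (C3) for each copula separately.

**(i)** Let $R=(\rho_{kl})$ be the correlation matrix of the latent normal variables $Z_k$, and put $s^2=\sum_{k,l}\rho_{kl}^2$. The maximal correlations are $|\rho_{kl}|$, and $\iint c_{kl}=(2\pi)^{-1}\arcsin(\rho_{kl}/2)$. Hence $\tau\ge s/(4\pi)$, which gives (C2).

By (S.6), condition (C3) follows if we prove

$$\sum_{k_1,\dots,k_4}\Big\{E\prod_{t=1}^4g_t(Z_{k_t})\Big\}^2\le Cs^4\tag{S.13}$$

uniformly over centered functions with $|g_t|\le\sqrt2$. Fix a small absolute constant $\epsilon>0$.

First consider quadruples containing a pair, say $(k_1,k_2)$, with $|\rho_{k_1k_2}|>\epsilon$. There are at most $s^2/\epsilon^2$ such pairs. Fix one, put $Y=g_1(Z_{k_1})g_2(Z_{k_2})$, and let $\mathbf g$ list all the $g_3(Z_k)$ and $g_4(Z_k)$. With primes denoting an independent copy, the sum over $k_3,k_4$ is at most

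$$\|E(Y\mathbf g\mathbf g^{\rm T})\|_{\rm HS}^2=E\{YY'(\mathbf g^{\rm T}\mathbf g')^2\}\le4\|E\mathbf g\mathbf g^{\rm T}\|_{\rm HS}^2\le Cs^2 .$$

These quadruples contribute $O(s^4)$.

In the remaining quadruples, all six correlations are at most $\epsilon$ in absolute value. Through the Gaussian density, the expectation extends to a uniformly bounded analytic function of these correlations on the complex polydisc of radius $2\epsilon$. It vanishes whenever the three correlations at one vertex vanish. Every monomial in its Taylor series therefore contains two disjoint edges or a three-edge star. By Cauchy's estimates, the expectation is bounded by $C$ times the sum of the absolute values of these seven products.

The squared products over disjoint edges sum to $O(s^4)$. For the stars, $\sum_l\rho_{kl}^2\le\|R\|_{\rm op}\le s$, so $\sum_k(\sum_l\rho_{kl}^2)^3\le s^4$. This proves (S.13).

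**(ii)** Write the $t$ vector as a Gaussian vector times a common random scale. The conditional mean of $\phi_2(U_k)$ given the scale does not depend on $k$. It is nonconstant, because its limits at zero and infinity are $-\sqrt2$ and $\sqrt2$. Hence $\sum_{k,l}E\phi_2(U_k)\phi_2(U_l)\ge cp^2$. By (S.6) with $j=2$ and the Cauchy–Schwarz inequality, $\tau\ge cp$. Both conditions follow from $r_{kl}\le1$ and $|K|\le p/3$.

**(iii)** The squared maximal correlations sum to $O(p)$, which gives (C2). Given $\mathbf U'$, the kernel $K$ is a sum of bounded centered functions of the $U_k$. For $k_1\le\dots\le k_4$ with largest gap $j$, the mixed fourth moment is bounded by $C\{\rho(j)+\rho(k_2-k_1)\rho(k_4-k_3)\}$. There are at most $3p(j+1)^2$ such quadruples, and $j<p$. Hence $EK^4=O(p^2)=O(\tau^4)$.

**(iv)** Use $\tau^2\ge p/90$ and $EK^4\le10p\tau^4$. ∎
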